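# Testing monotonicity of regression functions – minimax rates for the distance to the monotone rearrangement

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far a regression function $m:[0,1]^d\to\mathbb R^d$ must be from its monotone rearrangement before a test can detect the difference. Monotone means gradient of a convex function, and the distance is the Monge gap. We assume that $m$ is $s$-Hölder, that the design density is Lipschitz and bounded away from zero, and that the errors have bounded conditional variance. If $1/s+4/d>1$, the minimax separation rate is $n^{-2s/(4s+d)}$, the classical rate for a simple hypothesis. Otherwise it is $n^{-(s+1)/(2s+d)}$ up to logarithmic factors. In both cases testing is polynomially faster than estimating the distance.

For $d=1$ the first rate also holds for a Kolmogorov type distance. Given bounds on $m$, the design density and the variance, a single test keeps its asymptotic level over all increasing functions, smooth or not. It adapts to $s$ in a given compact range at the unavoidable cost of a power of $\log\log n$.

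AMS Classification: 62G10, 62G08, 62C20

Keywords and Phrases: cyclical monotonicity, minimax separation rate, Monge gap, monotone rearrangements, nonparametric regression

## 1 Introduction

Let $m$ be a regression function with covariate $X$, and let $m_I$ be the increasing function for which $m_I(X)$ and $m(X)$ have the same law. Monotonicity is the hypothesis

$$H_0:\ m=m_I .$$

The hypothesis also makes sense when covariate and response take values in $\mathbb R^d$. Then $m_I$ is the monotone rearrangement of Brenier (1991), and $H_0$ says that $m$ is the gradient of a convex function. This property characterizes optimal transport maps for quadratic cost, and implementable allocation rules under linear utility (Rochet, 1987).

Gijbels (2005) proposed comparing constrained and unconstrained fits to test monotonicity. For $d=1$, Birke and Dette (2007) and Birke and Neumeyer (2013) built tests on the rearranged estimator of Dette, Neumeyer and Pilz (2006). Birke, Neumeyer and Volgushev (2017) treated quantile curves. The statistics of Birke and Neumeyer estimate Kolmogorov type distances between $m$ and $m_I$. Their limit theory requires $m'>0$, and their power analysis concerns fixed alternatives and $n^{-1/2}$-perturbations in a fixed direction. Dette, Kroll and Volgushev (2026) showed, for histograms and copulas, that rearranged estimators behave quite differently at flat targets. These papers do not say how small a distance between $m$ and $m_I$ can be detected by a test that is valid at flat and steep functions alike.

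Separation rates are known for other distances. For local violations of monotonicity see Dümbgen and Spokoiny (2001), Baraud, Huet and Laurent (2005), Akakpo, Balabdaoui and Durot (2014) and Chetverikov (2019). The closest work is Juditsky and Nemirovski (2002). They showed that testing monotonicity in $L^p$-distance, $p<\infty$, is as hard as estimating the function, up to logarithms. The rearrangement distances defined below are bounded by a multiple of the $L^1$-distance to the null, so estimating $m$ yields the rate $n^{-s/(2s+d)}$ up to logarithms. We know of no better uniform guarantee for them.

We show that the true rate is faster by a power of $n$, and we find its exponent for all $s$ and $d$. Under the assumptions of section 2, the exponent for the Monge gap is

$$\min\Big\{\frac{2s}{4s+d},\ \frac{s+1}{2s+d}\Big\}.$$

The first term is Ingster's exponent for testing $m=0$ (see Ingster and Suslina, 2003). When it is strictly the smaller one, in particular when $d\le4$ or $s\le1$, our bounds match up to constants. Otherwise they differ by a factor $\log^4n$. The distance itself cannot be estimated with an exponent better than $s/(2s+d)$.

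Our tests therefore estimate a quadratic upper bound for the distance. The main difficulty is to find a bound that stays small under $H_0$ when the Hessian of the underlying convex function degenerates in unknown, varying directions. Lemma 3.1 provides one around every continuously differentiable convex function, with no condition on its curvature.

Section 2 gives the model and section 3 constructs the tests. Section 4 states the results and section 5 concludes. The proofs are in the appendix.

## 2 Model and assumptions

We observe i.i.d. pairs $(X_i,Y_i)$ in $\Omega\times\mathbb R^d$, where $\Omega=[0,1]^d$ and

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$

Fix a known constant $L\ge1$. Increasing always means nondecreasing.

**(A1)** The covariate has an unknown density $f$ with $1/L\le f\le L$, and $|m|\le L$.

**(A2)** $E[\varepsilon\mid X]=0$ and $E[|\varepsilon|^2\mid X]\le L$.

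**(A3)** For $s>0$ and $k=\lceil s\rceil-1$, the partial derivatives of $m$ of orders $0,\dots,k$ are bounded by $L$. Those of order $k$ are $(s-k)$-Hölder with constant $L$.

**(A4)** The density $f$ is $L$-Lipschitz.

By Brenier (1991) there is an a.e. unique gradient $m_I$ of a convex function such that $m_I(X)$ has the law of $m(X)$. It gives the unique coupling of the laws of $X$ and $m(X)$ that maximizes the expected inner product. Define

$$G(m)=E\langle X,m_I(X)-m(X)\rangle=\sup E\langle X'-X,m(X)\rangle, \tag{2.1}$$

where the supremum is over couplings in which $X'$ has the law of $X$. Then $2G$ is the Monge gap of Uscidda and Cuturi (2023) for squared Euclidean cost. For $d=1$ we also use

$$D(m)=\sup_{t\in[0,1]}\big|E[(m-m_I)(X)I\{X\le t\}]\big| .$$

Integrating over $t$ shows that $G\le D$. Remark 4.4 relates $D$ to the distance of Birke and Neumeyer. Both $G$ and $D$ vanish exactly when $m=m_I$ a.e. For continuous $m$ this means that $m=\nabla\Psi$ with $\Psi\in C^1(\Omega)$ convex.

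Fix $\alpha\in(0,1/2)$. The minimax separation rate $\rho_n^*(G)$ is the infimum of all $\rho$ such that some test has level $\alpha$ under $H_0$ and power at least $1-\alpha$ whenever $G(m)\ge\rho$, uniformly over (A1)–(A4). We define $\rho_n^*(D)$ in the same way.

We write $(u,v)=\int_\Omega\langle u,v\rangle\,dx$ and $\|u\|_2^2=(u,u)$. Positive constants $c,C$ may change from line to line. They depend only on $d,L,\alpha$ and the smoothness, or its range.

To work with second moments only, we use medians of means (see Lugosi and Mendelson, 2019). Let $Z_1,\dots,Z_N$ be i.i.d. with variance at most $\sigma^2$, and let $\gamma\in(0,1/2)$. Denote by $\operatorname{med}_\gamma Z_i$ the median of the means of $\lceil8\log(1/\gamma)\rceil\le N$ disjoint blocks of equal, maximal length. Chebyshev's and Hoeffding's inequalities give

$$P\Big(|\operatorname{med}_\gamma Z_i-EZ_1|>9\sigma\sqrt{\log(1/\gamma)/N}\Big)\le\gamma. \tag{2.2}$$

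## 3 Test statistics

### 3.1 A test in arbitrary dimension

If $\Phi$ is strongly convex, then $G(m)$ is at most a multiple of $\|m-\nabla\Phi\|_2^2$; compare the stability bound of Hütter and Rigollet (2021). Near a constant function, however, $G$ grows linearly. We construct a matrix weight that covers both situations and all intermediate ones.

Let $\Phi\in C^1(\Omega)$ be convex with $|\nabla\Phi|\le L$, and let $\delta,\rho>0$. Put $\chi_t(a)=a^2/(t+a)$ for $a,t\ge0$, with $\chi_0(0)=0$, and define

$$
\begin{aligned}
B(z,x)&=\Phi(z)-\Phi(x)-\langle\nabla\Phi(x),z-x\rangle,\\
R_x&=\{v:\ |v|\le2L,\ \langle v,z-x\rangle\le B(z,x)+\delta\ \text{ for all }z\in\Omega\},\\
\Lambda(x)&=\sup_{z\in\Omega,\ v\in R_x}\chi_{B(z,x)}\big(|\langle v,z-x\rangle|\big),\\
N_x(v)^2&=\sup_{z\in\Omega}\frac{\langle v,z-x\rangle^2}{B(z,x)+\rho+\Lambda(x)} .
\end{aligned}
$$

Let $\{v:v^TA(x)v\le1\}$ be the ellipsoid of largest volume in the unit ball of the norm $N_x$.

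**Lemma 3.1** *Let $\delta\le1/e$ and $\rho\ge\delta\log^2(1/\delta)$. Then $\|A(x)\|\le d^2/\rho$. Under (A1) the following hold for $r=m-\nabla\Phi$, with $C$ depending only on $d$ and $L$.*

*(i) $G(m)\le C\rho+C(r,Ar)$.*

*(ii) If $m=\nabla\Psi$ for a convex $\Psi\in C^1(\Omega)$ with $\|\Psi-\Phi\|_\infty\le\delta/2$, then $(r,Ar)\le C\rho$.*

Part (ii) requires only an estimate of the potential $\Psi$, which can be made much more accurate than an estimate of $m$. Let $h_n,b_n,\eta_n$ be the numbers

$$n^{-2/(4s+d)},\qquad(\log n/n)^{1/(2s+d)},\qquad(\log n/n)^{1/(2+d)},$$

each rounded down to a power of two. Split the sample into four parts of size $N=\lfloor n/4\rfloor$.

*First part.* Compute the histogram $\hat f$ and the piecewise polynomial estimator $\tilde m$ of Lemma A.2. For a bounded vector field $W$ and an observation from a later part, put

$$Z_i(W)=(W,\tilde m)+\langle W(X_i),Y_i-\tilde m(X_i)\rangle/\hat f(X_i).$$

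*Second part.* Write $u_Q$ for the average of a function $u$ over a cube $Q$. Let $Q\ne\Omega$ be a dyadic cube with parent $Q^+$, and let $o$ be their common vertex. Define

$$W_Q(z)=-\frac{z-o}{\operatorname{vol}Q^+}\int_{1/2}^1\theta^{-d-1}I\{z\in o+\theta(Q^+-o)\}\,d\theta .$$

Differentiating the average of $u$ over $o+\theta(Q^+-o)$ with respect to $\theta$ gives

$$(W_Q,\nabla u)=u_Q-u_{Q^+}. \tag{3.1}$$

For $Q$ of side $b_n$, let $\hat\Psi_Q$ be the sum of $\operatorname{med}_{n^{-2}}Z_i(W_{Q'})$ over the dyadic cubes $Q'$ with $Q\subseteq Q'\subsetneq\Omega$. Fix a sequence that is uniformly dense in the set of convex functions whose gradient satisfies (A3). Let $\hat\Phi$ be its first member that minimizes $\max_Q|\Phi_Q-\hat\Psi_Q|$ up to $1/n$. Construct $A$ from $\hat\Phi$ and

$$\delta_n=C_0\big(b_n^{s+1}+\eta_nb_n^s+n^{-1/2}\log^{3/2}n\big),\qquad \rho_n=n^{-2s/(4s+d)}+\delta_n\log^2n,$$

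where $C_0$ is the constant of Lemma A.2.

*Third and fourth parts.* Consider the vector fields that are polynomials of degree less than $s$ on each dyadic cube of side $h_n$. Let $(\zeta_\nu)$ be an orthonormal basis of this space. From part $l=3,4$ compute $\hat m_l=N^{-1}\sum_i\sum_\nu Z_i(\zeta_\nu)\zeta_\nu$. The test $\varphi_G$ rejects when

$$T_n=\big(\hat m_3-\nabla\hat\Phi,\ A(\hat m_4-\nabla\hat\Phi)\big)>\kappa\rho_n,$$

where $\kappa$ is a sufficiently large constant.

### 3.2 An adaptive test for $d=1$

In one dimension the weights can be read off a confidence band, and no smoothness is needed under $H_0$. Let $g_-\le g_+$ be increasing functions bounded by $L$, and let $0<\rho\le1$. Define

$$\underline g=\rho\lfloor g_-/\rho\rfloor,\qquad\overline g=\rho\lceil g_+/\rho\rceil,\qquad A_y=\frac1{\rho+|\underline g-y|+|\overline g-y|}$$

for $y\in\rho\mathbb Z\cap[-L-1,L+1]$.

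**Lemma 3.2** *Let $\delta\le1/e$ and $\delta\log^2(1/\delta)\le\rho\le1$. Suppose that*

$$g_+(x)\le g_-(x+u)+4L^2\delta/u\qquad\text{for }0\le x<x+u\le1. \tag{3.2}$$

*Then $\max_y\int A_y(\overline g-\underline g)^2\le C\rho$, and under (A1)*

$$D(m)\le C\rho+C\max_y\int A_y(m-\underline g)^2 .$$

Split the sample into three parts of size $N=\lfloor n/3\rfloor$, and put $\delta=n^{-1/2}\log n$. For a closed interval $J$, let $\hat P(J)$ and $S(J)$ be the means of $I\{X_i\in J\}$ and $Y_iI\{X_i\in J\}$ over the first part. We use a band in the spirit of Dümbgen (2003):

$$g_-(x)=(-L)\vee\max_{J\subset[0,x]}\frac{S(J)-\delta}{\hat P(J)},\qquad g_+(x)=L\wedge\min_{J\subset[x,1]}\frac{S(J)+\delta}{\hat P(J)} .$$

Only intervals with $\hat P(J)>0$ are included. The test $\varphi_D$ rejects at once if $g_->g_+$ somewhere.

Otherwise it proceeds with a fixed integer $\bar s\ge1$ and a nonempty deterministic set of bandwidths

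$$\mathcal H\subseteq\mathcal H_n=\{2^{-j}:\ n^{-2}\log n\le2^{-j}\le\log^{-12}n\}.$$

Put $\ell=\log(e|\mathcal H|)$ and $\rho_h=(\ell/(n^2h))^{1/4}$. For large $n$ we have $\delta\log^2n\le\rho_h\le1$.

For each $h\in\mathcal H$ form $\underline g,\overline g$ and $A_y$ with $\rho=\rho_h$. Cut $[0,1]$ at the multiples of $h$ and at the jumps of $\underline g$ and $\overline g$. On each resulting cell take an orthonormal basis of the polynomials of degree less than $\bar s$, and call the whole collection $(\zeta_\nu)$. From the second part compute

$$\hat r=\frac1N\sum_i\sum_\nu\zeta_\nu(X_i)\big(Y_i-\underline g(X_i)\big)\zeta_\nu .$$

Set $p_y=\rho_h^2\int A_y^2$ and $\gamma_{h,y}=\alpha(p_y+1/n)/(8|\mathcal H|)$. From the third part compute

$$T_{h,y}=\operatorname{med}_{\gamma_{h,y}}\big[(A_y\hat r)(X_i)(Y_i-\underline g(X_i))\big],\qquad \tau_{h,y}=30L^{3/2}\|A_y\hat r\|_2\sqrt{\frac{\log(1/\gamma_{h,y})}N}.$$

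The test rejects if $T_{h,y}>\kappa\rho_h+\tau_{h,y}$ for some $(h,y)$, where $\kappa$ is a sufficiently large constant depending on $L$ and $\bar s$.

## 4 Main asymptotic results

**Theorem 4.1** *Let $d\ge1$ and $s>0$. In the model (A1)–(A4) the following hold for all large $n$.*

*(i) If $1/s+4/d>1$, then*

$$c\,n^{-2s/(4s+d)}\le\rho_n^*(G)\le C\,n^{-2s/(4s+d)} .$$

*(ii) If $1/s+4/d\le1$, then*

$$\frac{c}{\log^2n}\Big(\frac{\log n}n\Big)^{\frac{s+1}{2s+d}}\le\rho_n^*(G)\le C\log^2n\,\Big(\frac{\log n}n\Big)^{\frac{s+1}{2s+d}} .$$

*The upper bounds are attained by $\varphi_G$, which uses $s$ and $L$. The lower bounds already hold for uniform design. In (ii), and in (i) when $s\ge d/4$, they hold with i.i.d. normal errors. In (i) they hold with binary responses for every $s$.*

**Theorem 4.2** *Let $d=1$ and $0<s_1<\bar s$, and assume (A1) and (A2). The following hold for all large $n$.*

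*(i) For every choice of $\mathcal H$, the test $\varphi_D$ has level $\alpha$ uniformly over all increasing $m$ bounded by $L$.*

*(ii) Let $s\le\bar s$ and $\mathcal H=\{h_n\}$. Then $\varphi_D$ has power at least $1-\alpha$ whenever (A3) holds and $D(m)\ge Cn^{-2s/(4s+1)}$. Moreover, $\rho_n^*(D)\asymp n^{-2s/(4s+1)}$.*

*(iii) Let $\mathcal H=\mathcal H_n$. Then $\varphi_D$ has power at least $1-\alpha$ whenever, for some $s\in[s_1,\bar s]$, (A3) holds and*

$$D(m)\ge C\Big(\frac{\sqrt{\log\log n}}n\Big)^{2s/(4s+1)} .$$

*No test of level $\alpha$ has this property with $C$ replaced by a sufficiently small constant.*

The next result shows that these rates lie far below the accuracy with which the distances can be estimated.

**Proposition 4.3** *For every sequence of estimators $\hat G_n$,*

$$\liminf_{n\to\infty}\ \sup P\Big(|\hat G_n-G(m)|\ge\frac c{\log^2n}\Big(\frac{\log n}n\Big)^{s/(2s+d)}\Big)\ge\frac12,$$

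*where the supremum is over (A1)–(A4). For $d=1$ the same holds for $D$.*

**Remark 4.4** Birke and Neumeyer rearrange with respect to Lebesgue measure. In this remark let $m_I$ and $D$ be computed for that measure. The bound in Lemma 3.2 does not involve $f$, so the power statements of Theorem 4.2 hold for this version of $D$ too. Their sign statistic targets

$$D_F(m)=\sup_t\Big|\int_0^t\big(F_\varepsilon(0)-F_\varepsilon(m_I-m)\big)f\,dx\Big|,$$

where the errors are independent of the covariates and their distribution function $F_\varepsilon$ has two bounded derivatives. Integration by parts gives

$$\|m-m_I\|_2^2=2\int m_I(m_I-m)=2\int_0^1\Big(\int_0^t(m-m_I)\Big)dm_I(t)\le4L\,D(m).$$

A Taylor expansion of $F_\varepsilon$ and a second integration by parts give $D_F\le CD$ under (A4). Our power statements therefore apply to $D_F$.

Conversely, take standard normal errors and $s\ge1/4$. The alternatives in the lower bound of Theorem 4.1(i) have amplitude of order $a\to0$ and satisfy $D_F=F_\varepsilon'(0)D+O(a^2)\ge ca$. So $n^{-2s/(4s+1)}$ is also the exact rate for $D_F$ in this model. For $s=2$ it is $n^{-4/9}$. In particular, no test detects $D_F$ uniformly at the rate $n^{-1/2}$.

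**Remark 4.5** The two regimes come from different alternatives. Near a constant function, rearranging an oscillation of amplitude $a$ moves mass across the whole cube, so $G$ is of order $a$. Near a slightly curved potential, an oscillation of width $b$ can be made almost indistinguishable from a random monotone one. Its amplitude can then be as large as the estimation error $b^s$. The rearrangements used in our lower bound move mass a distance of order $b$, which produces the rate $b^{s+1}$.

## 5 Conclusion

Under (A1)–(A4), and when $1/s+4/d>1$, monotonicity can be tested in the Monge gap at the classical rate for a simple hypothesis. For $1/s+4/d<1$ the size of the null slows the rate by a power of $n$. We have not determined the logarithmic factor in Theorem 4.1(ii), and we have not treated adaptation for $d\ge2$. The constants in both tests were chosen for the proofs. Their practical calibration, and the efficient computation of $\varphi_G$, remain open.

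## A Proofs

### A.1 Proofs of the quadratic bounds

We begin with an estimate on the line. Related bounds for the near-singular sets of convex functions appear in Carlier, Delalande and Mérigot (2024).

**Lemma A.1** *Let $g$ be increasing on a bounded interval $J$. Let $w\ge0$ be measurable with $w(x)\le g(x+u)-g(x)+\delta/u$ whenever $u>0$ and $x,x+u\in J$. Then, for $t,\tau>0$,*

$$\operatorname{vol}\{x\in J:\ |g(x)|\le t,\ \chi_t(w(x))>\tau\}\le8\delta/\tau .$$

**Proof.** Let $a>0$ solve $\chi_t(a)=\tau$, and put $u=2\delta/a$. The set $J'=\{|g|\le t\}$ is an interval. If $w(x)>a$ and $x,x+u\in J'$, then $g(x+u)-g(x)>a/2$. The integral of this increment over $J'\cap(J'-u)$ is at most $2tu$. By Markov's inequality, the set in question has measure at most

$$u+4tu/a\le8\delta(a+t)/a^2=8\delta/\tau. \qquad\square$$

**Proof of Lemma 3.1.** The function $\Lambda$ is upper semicontinuous, and the maximal ellipsoid depends continuously on the convex body. So $A$ is measurable. John's theorem gives

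$$N_x(v)^2\le v^TA(x)v\le dN_x(v)^2\le d^2|v|^2/\rho .$$

We first deduce (i) and (ii) from the inequality

$$\int_\Omega\Lambda\le C\delta\log^2(1/\delta). \tag{A.1}$$

Apply $a\le\lambda+a^2/(4\lambda)$ with $\lambda=B(z,x)+\rho+\Lambda(x)$ to obtain

$$
\begin{aligned}
\langle z-x,m(x)\rangle&=\Phi(z)-\Phi(x)+\langle z-x,r(x)\rangle-B(z,x)\\
&\le\Phi(z)-\Phi(x)+\rho+\Lambda(x)+N_x(r(x))^2/4 .
\end{aligned}
$$

Insert $(z,x)=(X',X)$ and take expectations. The terms in $\Phi$ cancel, so (2.1) and (A.1) give (i).

In the situation of (ii),

$$\langle m(x),z-x\rangle\le\Psi(z)-\Psi(x)\le\Phi(z)-\Phi(x)+\delta,$$

so $r(x)\in R_x$. For $a=|\langle r(x),z-x\rangle|$ we therefore have $a^2\le\Lambda(B+a)\le\Lambda B+\Lambda^2/2+a^2/2$. Hence $a^2\le2\Lambda(B+\Lambda)$ and $N_x(r(x))^2\le2\Lambda(x)$. Now (A.1) gives (ii).

It remains to prove (A.1).

*Step 1: reduction to one height.* Define

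$$S(x,t)=\{z\in\Omega:B(z,x)\le t\},\qquad\Lambda_t(x)=\sup_{z\in S(x,t),\ v\in R_x}\chi_t\big(|\langle v,z-x\rangle|\big).$$

If $t/2<B\le t$, then $\chi_B\le2\chi_t$. If $B\le\delta$, then $\chi_B(a)\le a\le\delta+\chi_\delta(a)$. Since $B\le2L\sqrt d$, it follows that $\Lambda\le\delta+2\sum_t\Lambda_t$, where $t$ runs through $O(\log(1/\delta))$ values $2^j\delta$. We show that

$$\operatorname{vol}\{\Lambda_t>\tau\}\le C\delta/\tau\qquad\text{for all }t,\tau>0. \tag{A.2}$$

Since $\Lambda_t\le2L\sqrt d$, integrating (A.2) over $\tau\ge\delta$ gives $\int\Lambda_t\le C\delta\log(1/\delta)$, and (A.1) follows.

*Step 2: a covering.* This step adapts the cap covering argument of Ewald, Larman and Rogers (1970) and Bárány and Larman (1988). Fix $t$. By John's theorem there are points $o_x$ and ellipsoids $E_x$ centred at the origin with

$$o_x+E_x\subset S(x,t)\subset o_x+dE_x .$$

The set $S(x,t)$ contains all points of $\Omega$ within distance $t/(2L)$ of $x$, so the volumes of the $E_x$ are bounded below. Hence there is a finite maximal family $(x_i)$ for which the sets $o_i+E_i/2$ are disjoint, where $o_i=o_{x_i}$ and $E_i=E_{x_i}$. These sets lie in $\Omega$, so

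$$\sum_i\operatorname{vol}E_i\le2^d. \tag{A.3}$$

For any $x\in\Omega$, maximality gives an index $i$ and a point $p\in(o_x+E_x/2)\cap(o_i+E_i/2)$. We claim that

$$S(x,t)-x\subset16d^2E_i,\qquad x\in o_i+17d^2E_i,\qquad \sup_{e\in E_i}|\langle\nabla\Phi(x)-\nabla\Phi(x_i),e\rangle|\le4t. \tag{A.4}$$

The function $\Delta=B(\cdot,x)-B(\cdot,x_i)$ is affine with gradient $\nabla\Phi(x_i)-\nabla\Phi(x)$, and $|\Delta(p)|\le t$. On $p+E_x/2\subset S(x,t)$ we have $\Delta\le t$. On $p+E_i/2\subset S(x_i,t)$ we have $\Delta\ge-t$. By symmetry of the ellipsoids, $|\langle\nabla\Delta,e\rangle|\le4t$ for all $e\in E_x\cup E_i$. This proves the third claim.

It also shows that $\Delta\ge-3t$ on $p+E_x/2$, so $B(z,x_i)\le4t$ for $z$ in this set. By convexity, $x_i+(z-x_i)/4\in S(x_i,t)$ for these $z$. Take $z=p\pm e/2$ with $e\in E_x$ and subtract. This gives $E_x/4\subset2dE_i$, and hence

$$S(x,t)-S(x,t)\subset2dE_x\subset16d^2E_i .$$

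Both $x$ and $p$ lie in $S(x,t)$, so the first two claims follow.

*Step 3: restriction to lines.* Let $\mathcal E_i$ consist of the $d$ semi-axis vectors of $E_i$ and their negatives. Put

$$w_e(x)=\sup_{v\in R_x}\langle v,e\rangle\ge0,\qquad g_{i,e}(x)=\langle\nabla\Phi(x)-\nabla\Phi(x_i),e\rangle .$$

For $x$ and $i$ as in (A.4), all $z\in S(x,t)$ and $v\in R_x$ satisfy $|\langle v,z-x\rangle|\le16d^3\max_{e\in\mathcal E_i}w_e(x)$. Also $\chi_t(Ka)\le4K^2\chi_{4t}(a)$ for $K\ge1$. Thus $\{\Lambda_t>\tau\}$ is covered by the sets

$$\big\{x\in\Omega\cap(o_i+17d^2E_i):\ |g_{i,e}(x)|\le4t,\ \chi_{4t}(w_e(x))>c\tau\big\},\qquad e\in\mathcal E_i. \tag{A.5}$$

If $u>0$ and $x+ue\in\Omega$, the definition of $R_x$ and convexity give

$$w_e(x)\le\frac{B(x+ue,x)+\delta}u\le g_{i,e}(x+ue)-g_{i,e}(x)+\frac\delta u .$$

So Lemma A.1 applies on every line in direction $e$. Use coordinates with origin $o_i$ and the semi-axis vectors as basis. Their Jacobian is a constant multiple of $\operatorname{vol}E_i$, and on the set (A.5) every coordinate is bounded by $17d^2$. By Fubini's theorem this set has volume at most $C(\delta/\tau)\operatorname{vol}E_i$. Summing over $e$ and $i$ and using (A.3) proves (A.2). $\square$

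**Proof of Lemma 3.2.** Put $w=g_+-g_-$. Then $1/A_y\ge\rho+\max\{|g_--y|,w\}$. On the set where $t/2<\rho+|g_--y|\le t$ we therefore have $A_yw^2\le3\chi_t(w)$.

By (3.2), Lemma A.1 applies to $g_--y$ and $w$, with $4L^2\delta$ in place of $\delta$. Since $w\le2L$, the integral of $A_yw^2$ over this set is at most $C\delta\log(1/\delta)$. Only $O(\log(1/\delta))$ values $t=2^j\rho$ occur, so $\int A_yw^2\le C\rho$. The first assertion follows from $\overline g-\underline g\le w+2\rho$ and $A_y\le1/\rho$.

For $0<t<1$ and real $y$, equality of the laws of $m(X)$ and $m_I(X)$ gives

$$
\begin{aligned}
\int_0^t(m-m_I)f&\le\int_0^t(m-y)f+\int_0^1(y-m_I)_+f\\
&=\int_0^t(m-y)_+f+\int_t^1(y-m)_+f .
\end{aligned}
$$

Equality holds for $y=m_I(t)$, so the left side is nonnegative. Now choose $y=\underline g(t)$ and put $r=m-\underline g$. Since $\underline g$ is increasing, the right side is at most $L\int(|r|-|\underline g-y|)_+$.

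Where this integrand is positive, $1/A_y\le2|r|+\lambda$ with $\lambda=\rho+\overline g-\underline g$. At such points $|r|\le3A_y(r^2+\lambda^2)$. Finally, $\int A_y\lambda^2\le C\rho$ by the first assertion. $\square$

### A.2 Auxiliary results

**Lemma A.2** *Assume (A1)–(A4). There are estimators with $1/L\le\hat f\le L$ and $|\tilde m|\le L$, and a constant $C_0$, such that the following hold with probability tending to one, uniformly over the model.*

*(i) $\|\hat f-f\|_\infty\le C\eta_n$ and $\|\tilde m-m\|_\infty\le Cb_n^s$.*

*(ii) If $m=\nabla\Psi$ with $\Psi$ convex and $\int\Psi=0$, then $\|\hat\Phi-\Psi\|_\infty\le\delta_n/2$.*

**Proof.** (i) Let $\hat f$ be the histogram on cubes of side $\eta_n$, truncated to $[1/L,L]$. Its bound follows from (A4) and Bernstein's inequality.

On each dyadic cube of side $b_n$, let the vector $\pi$ list a basis of the polynomials of degree less than $s$, orthonormal for the uniform law on the cube. Set $\pi=0$ outside the cube. Estimate the entries of

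$$\Gamma=b_n^{-d}E[\pi(X)\pi(X)^T],\qquad\Theta=b_n^{-d}E[\pi(X)Y^T]$$

by $\operatorname{med}_{n^{-2}}$. There are $O(n)$ entries in total, and the variances are $O(b_n^{-d})$. By (2.2), all errors are at most $C\sqrt{\log n/(nb_n^d)}\le Cb_n^s$ with probability tending to one.

The eigenvalues of $\Gamma$ lie in $[1/L,L]$. The map $m\mapsto\Theta^T\Gamma^{-1}\pi$ reproduces polynomials and is bounded in the supremum norm. Hence $\hat\Theta^T\hat\Gamma^{-1}\pi$ is within $Cb_n^s$ of $m$ on the cube. Let $\tilde m$ be its pointwise projection onto the ball of radius $L$, or zero if $\hat\Gamma$ is singular.

(ii) Condition on a first part for which (i) holds, and put $\bar m=\tilde m+(m-\tilde m)f/\hat f$. Then

$$EZ_i(W)=(W,\bar m),\qquad\operatorname{Var}Z_i(W)\le C\|W\|_2^2,\qquad\|\bar m-m\|_\infty\le C\eta_nb_n^s. \tag{A.6}$$

For a cube of side $2^{-j}$ we have $\|W_Q\|_1\le C2^{-j}$ and $\|W_Q\|_2\le C2^{j(d/2-1)}$. Write $\delta_n'=\delta_n/C_0$. By (3.1), (A.6) and (2.2), with probability tending to one,

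$$\max_Q|\hat\Psi_Q-\Psi_Q|\le C\sum_{j\ge1:\,2^{-j}\ge b_n}\Big(2^{-j}\eta_nb_n^s+2^{j(d/2-1)}\sqrt{\log n/n}\Big)\le C\delta_n' .$$

Here the second terms sum to $O(b_n^{s+1})$ if $d\ge3$, and to $O(n^{-1/2}\log^{3/2}n)$ if $d\le2$. By the choice of $\hat\Phi$, the function $u=\hat\Phi-\Psi$ satisfies $|u_Q|\le C\delta_n'$ for every dyadic cube $Q$ of side $b_n$.

Fix an integer $j_0$. On a dyadic cube $Q'$ of side $2^{j_0}b_n$, the function $u$ is within $C(2^{j_0}b_n)^{s+1}$ of a Taylor polynomial $p$ of degree $\lceil s\rceil$. By equivalence of norms on polynomials, the oscillation of $p$ on a subcube $Q$ of side $b_n$ is at most $C2^{-j_0}\sup_{Q'}|p|$. Choose $j_0$ so that $C2^{-j_0}\le1/2$. Then

$$\sup_{Q'}|p|\le2\max_{Q\subset Q'}|p_Q|\le C\delta_n' .$$

Thus $\|u\|_\infty\le C\delta_n'$, and we take $C_0=2C$. $\square$

The next lemma is the moment matching method of Lepski, Nemirovski and Spokoiny (1999), written for random design.

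**Lemma A.3** *Let the design be uniform, and let the errors be $N(0,I_d/d)$ and independent of it. Let $m_0$ be known, and let $v$ be a fixed bounded vector field supported in $\Omega$. Put*

$$m_\theta=m_0+c_0b_n^s\sum_j\theta_j\,v\big((\cdot-x_j)/b_n\big),$$

*where the $x_j$ are the lower corners of the dyadic cubes of side $b_n$. Let $\nu_0,\nu_1$ be probability measures on $[-2,2]$ with equal moments up to order $q=\lceil\log n\rceil$. If $c_0$ is small enough, the total variation distance between the laws of the sample under i.i.d. $\theta_j\sim\nu_0$ and under i.i.d. $\theta_j\sim\nu_1$ tends to zero.*

**Proof.** We have $nb_n^d\asymp b_n^{-2s}\log n$. By Bernstein's inequality, with probability tending to one no cube contains more than $2nb_n^d$ covariates. Condition on such a design.

The data in different cubes are independent. Cube $j$ has a sufficient statistic with law $N(\theta_j\lambda_j,1)$, where $\lambda_j^2\le Cc_0^2\log n\le e^{-5}q/4$ for small $c_0$. Expand its likelihood ratio against $N(0,1)$ in Hermite polynomials and apply the Cauchy–Schwarz inequality. The squared $L^1$-distance between the two mixtures is then at most

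$$\sum_{l>q}\frac{\lambda_j^{2l}}{l!}\Big(\int\theta^l\,d(\nu_1-\nu_0)\Big)^2\le4\sum_{l>q}\Big(\frac{4e\lambda_j^2}l\Big)^l\le e^{-4q}\le n^{-4}.$$

Summing the distances over the $O(n)$ cubes completes the proof. $\square$

### A.3 Proof of main results: upper bounds

**Theorem 4.1.** Condition on first and second parts for which the conclusions of Lemma A.2 hold. Let $\Pi$ be the orthogonal projection onto the span of the $\zeta_\nu$. Put

$$r=m-\nabla\hat\Phi,\qquad\bar r=\Pi\bar m-\nabla\hat\Phi,\qquad\xi_l=\hat m_l-\Pi\bar m,\qquad\mu=(\bar r,A\bar r).$$

By (A3) and (A.6), $\|\bar r-r\|_2\le C(h_n^s+\eta_nb_n^s)\le C\rho_n$. Since $\|A\|\le d^2/\rho_n$, this gives

$$\mu\le2(r,Ar)+C\rho_n,\qquad(r,Ar)\le2\mu+C\rho_n. \tag{A.7}$$

The fields $\xi_3,\xi_4$ are independent and centred. By (A.6),

$$E(\xi_l,W)^2\le C\|W\|_2^2/n,\qquad E\|\xi_l\|_2^2\le C/(nh_n^d).$$

Now $T_n=\mu+(\xi_3+\xi_4,A\bar r)+(\xi_3,A\xi_4)$. So $ET_n=\mu$ and

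$$\operatorname{Var}T_n\le\frac{C\mu}{n\rho_n}+\frac C{n^2h_n^d\rho_n^2}\le C(\mu\rho_n+\rho_n^2).$$

The last step uses $n\rho_n^2\ge1$ and $n^{-2}h_n^{-d}\le C\rho_n^4$.

Under $H_0$, Lemma 3.1(ii) and (A.7) give $\mu\le C\rho_n$. By Chebyshev's inequality the conditional rejection probability is at most $C/\kappa^2\le\alpha/2$ for large $\kappa$.

If $G(m)\ge M\rho_n$ with $M$ large, Lemma 3.1(i) and (A.7) give $\mu\ge cM\rho_n\ge2\kappa\rho_n$. The conditional acceptance probability is then at most $4\operatorname{Var}T_n/\mu^2\le C/M\le\alpha/2$. Hence $\rho_n^*(G)\le M\rho_n$ for large $n$.

It remains to find the order of $\rho_n$. If $s\ge1$, then $\eta_nb_n^s\le b_n^{s+1}$. If $s<1$, then $\eta_nb_n^s$ is polynomially smaller than $n^{-2s/(4s+d)}$, because

$$\frac{2s}{4s+d}-\frac s{2s+d}=\frac{sd}{(4s+d)(2s+d)}<\frac1{2+d}.$$

The term $n^{-1/2}\log^{3/2}n$ is always polynomially smaller than $n^{-2s/(4s+d)}$. Finally, $(s+1)/(2s+d)>2s/(4s+d)$ holds exactly when $1/s+4/d>1$. This gives both upper bounds. $\square$

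**Theorem 4.2.** By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup_J|\hat P(J)-P(X\in J)|\le\delta$ with probability tending to one. On this event $\hat P([x,x+u])\ge u/(2L)$ for $u\ge2L\delta$, and so $g_+(x)-g_-(x+u)\le4L\delta/u$. For smaller $u$ this difference is at most $2L\le4L^2\delta/u$. Thus (3.2) holds.

Condition on such a first part, with $g_-\le g_+$. For given $(h,y)$, let $\Pi$ project onto the span of the $\zeta_\nu$, and put

$$r=m-\underline g,\qquad\bar r=E\hat r=\Pi(rf),\qquad\mu_{h,y}=\int A_y\bar r^2 .$$

The weight $A_y$ is constant on cells, so $A_y\hat r$ and $A_y\bar r$ lie in this span. Given the second part, the variables entering $T_{h,y}$ therefore have mean

$$U_{h,y}=(A_y\hat r,\bar r)=\frac1N\sum_{i\in\text{part 2}}(A_y\bar r)(X_i)\big(Y_i-\underline g(X_i)\big),$$

and $EU_{h,y}=\mu_{h,y}$. Their variance is at most $10L^3\|A_y\hat r\|_2^2$.

We have $\sum_yp_y\le\sum_{j\in\mathbb Z}(1+|j|)^{-2}\le3$, and for large $n$ there are at most $n$ values of $y$. Hence $\sum_{h,y}\gamma_{h,y}\le\alpha/2$. By (2.2), with probability at least $1-\alpha/2$,

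$$|T_{h,y}-U_{h,y}|\le\tau_{h,y}\qquad\text{for all }h,y. \tag{A.8}$$

*Level.* Let $m$ be increasing. Apply Kolmogorov's maximal inequality to the first part, conditionally on the design. It shows that $\sup_J|N^{-1}\sum_i\varepsilon_iI\{X_i\in J\}|\le\delta$ with probability at least $1-4L/(N\delta^2)\to1$. On this event $g_-\le m\le g_+$, so there is no immediate rejection and $|r|\le\overline g-\underline g$.

On each cell, $\overline g-\underline g$ is constant and $\Pi$ is bounded in the supremum norm. Hence $|\bar r|\le C(\overline g-\underline g)$. This gives $|A_y\bar r|\le C$ and, by Lemma 3.2, $\mu_{h,y}\le C\rho_h$.

Nemirovski's inequality (see Dümbgen, van de Geer, Veraar and Wellner, 2010) states that i.i.d. vectors $V_i\in\mathbb R^p$ satisfy

$$E\Big\|\frac1N\sum_iV_i-EV_1\Big\|_\infty^2\le\frac{C\log(2p)}N\,E\|V_1\|_\infty^2 .$$

It yields $E\max_{h,y}|U_{h,y}-\mu_{h,y}|^2\le C\log n/n=o(\min_h\rho_h^2)$. For large $\kappa$ we thus have $U_{h,y}\le\kappa\rho_h$ for all $h,y$ with probability tending to one. By (A.8) the size is at most $\alpha/2+o(1)$, uniformly over the null. This proves (i).

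*Power.* Let $h$ be $(\sqrt\ell/n)^{2/(4s+1)}$, rounded down to a power of two. In both (ii) and (iii), $h\in\mathcal H$ for large $n$. Write $\rho=\rho_h$, so that $h^s\le\rho\asymp(\sqrt\ell/n)^{2s/(4s+1)}$. Suppose that $D(m)\ge M\rho$ with $M$ large. Lemma 3.2 gives a $y$, determined by the first part, with $\int A_yr^2\ge cM\rho$.

On each cell, $r$ is within $C\rho$ of a polynomial $p$ of degree less than $\bar s$. Since $(\Pi(pf),p)=\int p^2f$, we have $\|\Pi(pf)\|_2\ge\|p\|_2/L$ on that cell. Summing over cells with weights $A_y\le1/\rho$ gives $\int A_yr^2\le C\mu+C\rho$, where $\mu=\mu_{h,y}$. Hence $\mu\ge cM\rho$.

Next we bound the sum of $A_y^2$ over the cells. The cells of length $h$ contribute at most $p_y/(h\rho^2)$. Each maximal interval on which $(\underline g,\overline g)$ is constant contains at most two other cells. On different such intervals $\underline g+\overline g$ takes different values in $\rho\mathbb Z$, and $A_y\le(\rho+|\underline g+\overline g-2y|)^{-1}$. So the other cells contribute at most $6/\rho^2$. It follows that

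$$E\|A_y\hat r\|_2^2\le\frac\mu\rho+\frac{C(p_y/h+1)}{n\rho^2}.$$

Moreover $\log(1/\gamma_{h,y})\le C\log n$, and $p_y\log(1/\gamma_{h,y})\le C\ell$ because $p_y\le1$. Using $n\rho^2\ge\log n$, we obtain

$$E\tau_{h,y}^2\le C\Big(\frac{\mu\log n}{n\rho}+\frac\ell{n^2h\rho^2}+\frac{\log n}{n^2\rho^2}\Big)\le C(\mu\rho+\rho^2).$$

Also $\operatorname{Var}U_{h,y}\le C\mu/(n\rho)\le C\mu\rho$. Thus $U_{h,y}\ge3\mu/4$ and $\tau_{h,y}\le\mu/8$ with probability at least $1-C/M$. On (A.8) we then have $T_{h,y}-\tau_{h,y}\ge\mu/2>\kappa\rho$.

The acceptance probability is at most $\alpha/2+C/M+o(1)$, uniformly for $s$ in a compact subset of $(0,\bar s]$. Since $\ell=1$ in (ii) and $\ell\asymp\log\log n$ in (iii), both power statements follow. $\square$

### A.4 Proof of main results: lower bounds

Throughout, the design is uniform and $c_0>0$ is a small constant.

**Theorems 4.1(i) and 4.2(ii).** We use Ingster's prior. Let $\beta\in C^{\lceil s\rceil}(\mathbb R^d)$ be nonzero and supported in $\Omega$, with $\int\beta=0$. For a power of two $h$ and $\theta_j\in[-1,1]$, put

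$$u_\theta=a\sum_j\theta_j\beta\big((\cdot-x_j)/h\big),\qquad a=c_0h^s,\qquad m_\theta=u_\theta e_1 .$$

Here the $x_j$ are the lower corners of the dyadic cubes of side $h$, and $e_1$ is the first unit vector. Condition (A3) holds for small $c_0$.

Let $U,U'$ be independent copies of $u_\theta(X)$, with quantile function $Q_U$. Then $EU=0$, and the rearrangement of $m_\theta$ is $x\mapsto Q_U(x^{(1)})e_1$. We have $\int_0^1tQ_U(t)\,dt=E|U-U'|/4$. Since $u_\theta$ integrates to zero on each cube,

$$G(m_\theta)=\tfrac14E|U-U'|+O(ah),\qquad\text{and for }d=1,\quad D(m_\theta)=\tfrac12E|U|+O(ah). \tag{A.9}$$

Let the $\theta_j$ be independent random signs. Then $E|U-U'|\ge E|U|=a\|\beta\|_1$ for every $\theta$, so both distances are at least $ca$ for small $h$.

First let the first response coordinate take the values $\pm1$ with mean $u_\theta(X)$, and let the other coordinates be zero. The likelihood ratios $\mathcal L_\theta$ of the sample against $m=0$ satisfy

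$$E_0[\mathcal L_\theta\mathcal L_{\theta'}]=\Big(1+\int u_\theta u_{\theta'}\Big)^n. \tag{A.10}$$

Using $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$, their average $\bar{\mathcal L}$ over $\theta$ satisfies

$$E_0\bar{\mathcal L}^2\le\exp(Cn^2a^4h^d). \tag{A.11}$$

For $h=h_n$ the right side is at most $\exp(Cc_0^4)$. For small $c_0$ the total variation distance from the null is less than $1-2\alpha$, which proves the lower bounds.

For $N(0,I_d/d)$ errors, the base in (A.10) becomes $\int\exp(d\,u_\theta u_{\theta'})\le1+d\int u_\theta u_{\theta'}+Ca^4$. This adds a factor $\exp(Cna^4)$ to (A.11). If $s\ge d/4$, that factor is also at most $\exp(Cc_0^4)$. $\square$

**Theorem 4.2(iii).** Following Spokoiny (1996), we mix over scales. There are $K\ge c\log n$ values $s\in[s_1,\bar s]$ for which $h=(\sqrt{\log\log n}/n)^{2/(4s+1)}$ is a power of two. For each of them use the preceding prior with binary responses.

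Take for $\beta$ a compactly supported orthogonal wavelet of class $C^{\bar s}$ (Daubechies, 1988), translated by an integer and rescaled dyadically to have support in $[0,1]$. Perturbations at different scales are then orthogonal. By (A.10) their likelihood ratios are uncorrelated. By (A.11), the $\chi^2$-divergence of the uniform mixture of the $K$ priors is at most $(\log n)^{Cc_0^4}/K$, which tends to zero for small $c_0$. Every alternative in the mixture has $D\ge cc_0h^s$, and the claim follows. $\square$

**Theorem 4.1(ii).** Here $s>1$. As in Juditsky and Nemirovski (2002), we put priors on both hypotheses. Let $\omega$ be smooth and concave on $[0,\infty)$, with $\omega'=1$ near zero and $\omega=0$ on $[1/32,\infty)$. Let $x_*$ be the centre of $\Omega$, and put $\beta(x)=\omega(|x-x_*|^2/2)$. Then

$$\nabla^2\beta=\omega'I_d+\omega''\,(x-x_*)(x-x_*)^T\preceq I_d,$$

with equality on a ball around $x_*$. With $b=b_n$, $a=c_0b^s$ and $\theta_j\in[0,2]$, set

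$$m_\theta(x)=\frac ab\,x-a\sum_j\theta_j(\nabla\beta)\big((x-x_j)/b\big).$$

This gradient field satisfies (A3) for small $c_0$. On cube $j$ its Jacobian is $(a/b)(I_d-\theta_j\nabla^2\beta)$. So $H_0$ holds if all $\theta_j\le1$.

On a central ball of radius $cb$ in cube $j$, the Jacobian equals $(a/b)(1-\theta_j)I_d$. Define $X'$ by reflecting $X$ through the centre of this ball whenever $X$ lies in it and $\theta_j>1$. Otherwise put $X'=X$. Then $X'$ is uniform, and (2.1) gives

$$G(m_\theta)\ge c\,ab^{d+1}\sum_j(\theta_j-1)_+. \tag{A.12}$$

Let $q=\lceil\log n\rceil$ and $y=1+q^{-2}$. We have $2y-1\le\cosh(2/q)$. By the extremal property of Chebyshev polynomials, every polynomial $p$ of degree at most $q$ satisfies

$$|p(y)|\le\cosh(2)\sup_{[0,1]}|p|\le4\sup_{[0,1]}|p| .$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu_+-\mu_-$ on $[0,1]$, of total variation at most $4$, that represents evaluation at $y$ on these polynomials. Taking $p=1$ gives $\mu_+([0,1])=1+\mu_-([0,1])$.

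Let $\nu_0$ be $\mu_+$, normalized. Let $\nu_1$ be $\mu_-$ plus a unit mass at $y$, normalized. These laws have equal moments up to order $q$, and $\nu_1(\{y\})\ge1/4$.

Under $\nu_0$ the null holds. Under $\nu_1$, (A.12) gives $G(m_\theta)\ge cab/q^2$ with probability tending to one. By Lemma A.3, no test has both error probabilities at most $\alpha$ for large $n$. Since $ab=c_0b_n^{s+1}$, this is the stated bound. $\square$

**Proposition 4.3.** Let $q=\lceil\log n\rceil$. There are probability measures $\nu_0',\nu_1'$ on $[-1,1]$ with equal moments up to order $q$ and $\int|\theta|\,d(\nu_1'-\nu_0')\ge c/q$ (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Under $\nu_i$, let $\theta$ be drawn from $\nu_i'$ with probability $p=c_1/q$ and be zero otherwise.

Use the functions $m_\theta$ of (A.9) with $h=b_n$ and i.i.d. $\theta_j\sim\nu_i$. The prior mean of $E|U-U'|$ is

$$2ap\,\|\beta\|_1\int|\theta|\,d\nu_i'+O(ap^2+ah^d).$$

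For small $c_1$ the two prior means differ by at least $ca/q^2$. The same holds for $E|U|$, whose prior mean is $ap\|\beta\|_1\int|\theta|\,d\nu_i'$.

Changing one $\theta_j$ changes either quantity by $O(ah^d)$. By the Efron–Stein inequality their prior standard deviations are $O(ah^{d/2})=o(a/q^2)$. By (A.9), the distances under the two priors therefore concentrate around values at least $ca/q^2$ apart. By Lemma A.3 the two laws of the sample are asymptotically indistinguishable, and the assertion follows. $\square$

## B References

N. Akakpo, F. Balabdaoui and C. Durot (2014). *Testing monotonicity via local least concave majorants.* Bernoulli 20, 514–544.

I. Bárány and D. G. Larman (1988). *Convex bodies, economic cap coverings, random polytopes.* Mathematika 35, 274–291.

Y. Baraud, S. Huet and B. Laurent (2005). *Testing convex hypotheses on the mean of a Gaussian vector.* Ann. Statist. 33, 214–257.

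M. Birke and H. Dette (2007). *Testing strict monotonicity in nonparametric regression.* Math. Meth. Statist. 16, 110–123.

M. Birke and N. Neumeyer (2013). *Testing monotonicity of regression functions – an empirical process approach.* Scand. J. Statist. 40, 438–454. We refer to the preprint of April 2010.

M. Birke, N. Neumeyer and S. Volgushev (2017). *The independence process in conditional quantile location-scale models and an application to testing for monotonicity.* Statist. Sinica 27; arXiv:1609.07696.

Y. Brenier (1991). *Polar factorization and monotone rearrangement of vector-valued functions.* Comm. Pure Appl. Math. 44, 375–417.

T. T. Cai and M. G. Low (2011). *Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional.* Ann. Statist. 39, 1012–1041.

G. Carlier, A. Delalande and Q. Mérigot (2024). *Quantitative stability of the pushforward operation by an optimal transport map.* arXiv:2401.01088.

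D. Chetverikov (2019). *Testing regression monotonicity in econometric models.* Econometric Theory 35, 729–776.

I. Daubechies (1988). *Orthonormal bases of compactly supported wavelets.* Comm. Pure Appl. Math. 41, 909–996.

H. Dette, M. Kroll and S. Volgushev (2026). *Limiting properties of monotone rearrangements of estimators when the truth is flat.* arXiv:2608.25811.

H. Dette, N. Neumeyer and K. F. Pilz (2006). *A simple nonparametric estimator of a strictly monotone regression function.* Bernoulli 12, 469–490.

L. Dümbgen (2003). *Optimal confidence bands for shape-restricted curves.* Bernoulli 9, 423–449.

L. Dümbgen and V. G. Spokoiny (2001). *Multiscale testing of qualitative hypotheses.* Ann. Statist. 29, 124–152.

L. Dümbgen, S. A. van de Geer, M. C. Veraar and J. A. Wellner (2010). *Nemirovski's inequalities revisited.* Amer. Math. Monthly 117, 138–160.

G. Ewald, D. G. Larman and C. A. Rogers (1970). *The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space.* Mathematika 17, 1–20.

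I. Gijbels (2005). *Monotone regression.* In The Encyclopedia of Statistical Sciences, 2nd edition. Wiley, Hoboken.

J.-C. Hütter and P. Rigollet (2021). *Minimax estimation of smooth optimal transport maps.* Ann. Statist. 49, 1166–1194.

Yu. I. Ingster and I. A. Suslina (2003). *Nonparametric goodness-of-fit testing under Gaussian models.* Springer, New York.

A. Juditsky and A. Nemirovski (2002). *On nonparametric tests of positivity/monotonicity/convexity.* Ann. Statist. 30, 498–527.

O. Lepski, A. Nemirovski and V. Spokoiny (1999). *On estimation of the $L_r$ norm of a regression function.* Probab. Theory Related Fields 113, 221–253.

G. Lugosi and S. Mendelson (2019). *Mean estimation and regression under heavy-tailed distributions: a survey.* Found. Comput. Math. 19, 1145–1190.

J.-C. Rochet (1987). *A necessary and sufficient condition for rationalizability in a quasi-linear context.* J. Math. Econom. 16, 191–200.

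V. G. Spokoiny (1996). *Adaptive hypothesis testing using wavelets.* Ann. Statist. 24, 2477–2498.

T. Uscidda and M. Cuturi (2023). *The Monge gap: a regularizer to learn all transport maps.* arXiv:2302.04953.
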